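# Fast Rates for Unsupervised Domain Adaptation Based on Source-guided Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

*Unsupervised domain adaptation* asks for a classifier for a target domain when labels are observed only in a source domain. Kuroki et al. (2019) bounded the target regret in terms of the source-guided discrepancy (S-disc). For a class of VC dimension $d$, their bound and its later refinements have a worst-case remainder of order at least $\sqrt{d/n}$. This paper shows that aggregation gives polynomially smaller remainders without any noise condition. With the same leading terms, namely twice the optimal source risk plus S-disc, the remainder becomes $(d\log(n/d)/n)^{2/3}$. If S-disc is doubled and a term called the *contraction* is added, it becomes $d/n$, with no logarithmic factor. Lower bounds for arbitrary learners show that both rates and all the coefficients are optimal when $d\gtrsim\log n$.

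## 1 Introduction

A classifier is often deployed on a population other than the one it was trained on. When only unlabeled data from the new population are available, a guarantee must account for the error in the source domain, the difference between the domains, and the finiteness of the sample. Most research has refined the second of these terms. This paper concerns the third.

Let $h_S^*$ and $h_T^*$ be the best hypotheses in the two domains. Kuroki et al. (2019, Theorems 7 and 8) proved that every hypothesis $h$ satisfies

$$R_T(h)-R_T(h_T^*)\le R_S(h,h_S^*)+\text{S-disc}+R_T(h_S^*,h_T^*),\tag{1}$$

together with an empirical version whose remainder is $O(n_S^{-1/2}+n_T^{-1/2})$. The first term on the right involves the unknown $h_S^*$. Let $r$ be the source risk of $h_S^*$. For empirical risk minimization (ERM), the first two terms are at most

$$2r+\text{S-disc}+O\big(\sqrt{d/n_S}\big).\tag{2}$$

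Relative deviation inequalities replace the remainder by $\tilde O(\sqrt{rd/n_S}+d/n_S)$. This yields a fast rate only if $r$ is tiny or the coefficient of $r$ is increased.

We show that no learner can lower the coefficients in (2), but that the remainder can be improved substantially. The contributions are the following.

- We prove that subsampled least squares over the convex hull of a VC class satisfies an oracle inequality with remainder $(d+\log(1/\delta))/n_S$ under arbitrary label noise (Theorem 3). This gives a target bound with the same remainder (Corollary 4).
- We reduce the remainder in (2) to $\tilde O((d/n_S)^{2/3})$ (Proposition 5).
- We construct one learner that attains both kinds of bound with localized discrepancies and retains the earlier guarantees (Theorem 6, the main result).
- We obtain a fast source rate for the bound based on the ideal joint error (Theorem 7).
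- We prove matching lower bounds (Theorem 8).

## 2 Problem Setting and Notation

A domain $D\in\{S,T\}$ is a distribution on $\mathcal X\times\{0,1\}$ with input marginal $P_D$. Deterministic labeling functions are a special case. The learner receives two independent i.i.d. samples:

- $n_S$ labeled examples from the source domain;
- $n_T$ unlabeled examples from the target domain.

The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension at most $d\ge1$. We take it to be countable to avoid measurability issues, and we assume $n_S,n_T\ge\max\{d,8\}$.

A *randomized classifier* is a function $g:\mathcal X\to[0,1]$ giving the probability of predicting $1$. Its 0-1 risk and its disagreement with $g'$ are

$$R_D(g)=\mathbb E_D|g(x)-y|,\qquad R_D(g,g')=\mathbb E_D[g+g'-2gg'].$$

Both are affine in each argument, and $R_D(g,h)=\mathbb E_D|g-h|$ for binary $h$. We assume that a minimizer $h_D^*$ of $R_D$ over $\mathcal H$ exists, and put $r=R_S(h_S^*)$. The triangle inequality gives

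$$R_T(g)-R_T(h_T^*)\le R_T(g,h_S^*)+R_T(h_S^*,h_T^*).\tag{3}$$

As in (1), the task is therefore to bound $R_T(g,h_S^*)$.

Hats denote empirical quantities; in particular $\hat r=\min_h\hat R_S(h)$. For $\delta\in(0,1)$, let

$$\eta_D=\frac{d+\log(2/\delta)}{n_D},\qquad \varepsilon_D=\frac{d\log(en_D/d)+\log(2/\delta)}{n_D},$$

$$\psi_D(x)=\min\{\sqrt{\eta_D},\ \sqrt{x\varepsilon_D}+\varepsilon_D\},\qquad \eta=\eta_S+\eta_T,\qquad \varepsilon=\varepsilon_S+\varepsilon_T.$$

The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

## 3 Related Work

Ben-David et al. (2010) and Mansour, Mohri, and Rostamizadeh (2009) compare domains through all pairs of hypotheses. Following Kuroki et al. (2019), we call their measure $\mathcal X$-disc. Writing $\Gamma(g,g')=R_T(g,g')-R_S(g,g')$, we have

$$\mathrm{disc}_{\mathcal H}=\sup_{h,h'\in\mathcal H}|\Gamma(h,h')|,\qquad \text{S-disc}=\sup_{h\in\mathcal H}|\Gamma(h,h_S^*)|.$$

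With $\lambda=\inf_{h\in\mathcal H}\{R_S(h)+R_T(h)\}$, the classical bound on the target risk of ERM is $\lambda+r+\mathrm{disc}_{\mathcal H}+C\sqrt{\eta_S}$.

Zhang et al. (2019) introduced the one-sided disparity discrepancy, and Zhang et al. (2020) localized it to hypotheses of small source risk. Wang and Mao (2024) extended localization to $f$-divergences. These bounds keep square-root remainders unless the source risk vanishes. The moduli of transfer of Hanneke and Kpotufe (2024) relate excess risks in the two domains. They depend on target labels and give a different type of guarantee.

Most recently, Stavropoulos (2026) proved $R_T(g)\le\lambda+\mathrm{SMAE}(g)$ for randomized $g$, where

$$\mathrm{SMAE}(g)=\sup_{h\in\mathcal H}\{R_T(g,h)-R_S(h)\}.$$

For a multiaccurate $g$, this removes the term $r$ from the classical bound. The discrepancy that remains depends on $g$. Theorem 8(a) shows that it cannot be controlled by S-disc or $\mathcal X$-disc. Our learners accept any such $g$ as an optional input and compete with its guarantee.

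Our proofs use several ideas from other settings.

- Identities relating disagreement, joint error, and the second moment of a vote appear in Lacasse et al. (2006). Germain et al. (2013) used disagreement for domain adaptation.
- Recursion over overlapping subsamples is due to Hanneke (2016), and Larsen (2023) carried it over to bagging.
- In the realizable case, Aden-Ali et al. (2024) and Rawal and Zhivotovskiy (2026) bounded the joint error of two independent ERMs by $O(d/n)$.
- The combination of forward and backward martingales comes from Aden-Ali et al. (2023).

Optimal agnostic learners without distribution shift were given by Mathiasen, Qian, and Zhivotovskiy (2026) and Hanneke and Shaeiri (2026). They bound the excess risk, for which the term $\sqrt{rd/n}$ is unavoidable. For related benefits of aggregation and randomization, see Bousquet and Zhivotovskiy (2019) and Blanc (2026).

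## 4 Source-guided Discrepancy and Contraction

We separate the two directions in which distances between hypotheses can change.

**Definition 1.** For $\mathcal G\subseteq\mathcal H$, the *one-sided discrepancy guided by $h$* and the *contraction* are

$$\varsigma_{\mathcal G}(h)=\sup_{h'\in\mathcal G}\Gamma(h',h),\qquad \kappa_{\mathcal G}=\sup_{h',h''\in\mathcal G}\big(-\Gamma(h',h'')\big).$$

The first quantity is the disparity discrepancy of Zhang et al. (2019, 2020), and $\varsigma_{\mathcal G}(h_S^*)\le\text{S-disc}$. For $h\in\mathcal G$, both quantities lie in $[0,\mathrm{disc}_{\mathcal G}]$.

A vote benefits from disagreement among its members. The contraction measures how much of that disagreement can disappear in the target domain. Put $\varphi(u)=u^2/(u^2+(1-u)^2)$.

**Lemma 2.** For $u\in\operatorname{conv}\mathcal G$ and $h\in\mathcal G$,

$$R_T(u,h)\le R_S(u,h)+\varsigma_{\mathcal G}(h),$$

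$$R_T(\varphi(u),h)\le2\,\mathbb E_S(u-h)^2+2\varsigma_{\mathcal G}(h)+\kappa_{\mathcal G}.$$

*Proof.* The first inequality holds because $\Gamma$ is affine in each argument. For the second, $u^2+(1-u)^2\ge1/2$ implies $|\varphi(u)-h|\le2(u-h)^2$ pointwise. In each domain,

$$\mathbb E_D(u-h)^2=R_D(u,h)-\tfrac12R_D(u,u).$$

Hence $\mathbb E_T(u-h)^2-\mathbb E_S(u-h)^2=\Gamma(u,h)-\frac12\Gamma(u,u)\le\varsigma_{\mathcal G}(h)+\frac12\kappa_{\mathcal G}$. ∎

## 5 Aggregation for the 0-1 Loss

We use one aggregate for each inequality in Lemma 2. The first is the *maximum-disagreement mixture*

$$u_{\mathcal G}\in\operatorname*{argmax}_{u\in\operatorname{conv}\mathcal G}\hat R_S(u,u).$$

The second is defined by Algorithm 1. All empirical optima exist, because a binary class has finitely many restrictions to a sample.

> **Algorithm 1: Subsampled least squares**
>
> **Input:** a class $\mathcal H$ and $n\ge4$ labeled examples. Set $m=\lfloor n/4\rfloor$.
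>
> 1. For $I\subseteq[n]$, let $u_I\in\operatorname{conv}\mathcal H$ minimize $\sum_{i\in I}(u(x_i)-y_i)^2$. Break ties by a rule that depends only on the multiset of these examples.
> 2. Return $\displaystyle\hat u=\frac1m\sum_{t=m}^{2m-1}\binom nt^{-1}\sum_{|I|=t}u_I$.

Neither aggregate needs target data. Algorithm 2 uses target data to choose among candidates. Its constants $K_0,\dots,K_3$ are universal and are fixed in Appendices A and C.

> **Algorithm 2: Source-guided selection**
>
> **Input:** the two samples, $\delta$, and optionally a randomized classifier $g_0$ independent of the samples.
>
> Split the source sample in half. Compute empirical quantities from the first half and the target sample. Set $s=K_1\sqrt\eta$.
>
> 1. **Localization.** Let $\hat{\mathcal H}=\{h\in\mathcal H:\hat R_S(h)\le\hat r+K_0\psi_S(\hat r)\}$. Write $\hat\varsigma=\hat\varsigma_{\hat{\mathcal H}}$, and let $h_0$ minimize $\hat\varsigma$ over $\hat{\mathcal H}$.
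> 2. **Center.** Let $g_1$ attain $\hat\rho=\min_{g\in\mathcal H\cup\{g_0\}}\max_{h\in\hat{\mathcal H}}\hat R_T(g,h)$. If $\hat\rho\le2\hat r+\hat\varsigma(h_0)-4s$, return $g_1$.
> 3. **Vote.** If $\hat r\le K_2\varepsilon^{1/3}$ and $\widehat{\mathrm{disc}}_{\hat{\mathcal H}}\le K_3(\sqrt{\hat r\varepsilon}+\varepsilon)$, run Algorithm 1 on $\hat{\mathcal H}$ with the second half and return $\varphi(\hat u)$.
> 4. **Mixture.** Otherwise return $(h_0+u_{\mathcal G})/2$, where $\mathcal G=\{h\in\hat{\mathcal H}:\hat\varsigma(h)\le\hat\varsigma(h_0)+6s\}$.

## 6 Theoretical Analysis

We first analyze Algorithm 1 in the source domain and then derive bounds in the target domain.

### 6.1 Convergence of the Aggregate

**Theorem 3.** Let $\hat u$ be the output of Algorithm 1 on the source sample. For each $h\in\mathcal H$, with probability at least $1-\delta$,

$$\mathbb E_S(\hat u-h)^2\le R_S(h)-r^2+C\big(r\sqrt{\eta_S}+\eta_S\big).$$

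The proof is given in Appendix B. Since $Cr\sqrt{\eta_S}-r^2\le C^2\eta_S/4$, Lemma 2 gives a fast rate.

**Corollary 4.** For each $h\in\mathcal H$, with probability at least $1-\delta$,

$$R_T(\varphi(\hat u),h)\le2R_S(h)+2\varsigma_{\mathcal H}(h)+\kappa_{\mathcal H}+C\,\frac{d+\log(2/\delta)}{n_S}.$$

### 6.2 Generalization Error Bound

Let $\Delta=C\psi_S(r)$ with a sufficiently large constant, and let $\mathcal H_\Delta=\{h\in\mathcal H:R_S(h)\le r+\Delta\}$. Appendix A shows that, with probability at least $1-\delta/4$, we have $h_S^*\in\hat{\mathcal H}\subseteq\mathcal H_\Delta$ and

$$|\hat R_S(h)-r|\le\Delta,\qquad|\hat R_S(h,h')-R_S(h,h')|\le\Delta\qquad(h,h'\in\hat{\mathcal H}).\tag{4}$$

**Proposition 5.** On this event, every $\mathcal G$ with $h_S^*\in\mathcal G\subseteq\hat{\mathcal H}$ satisfies

$$R_T(u_{\mathcal G},h_S^*)\le2r(1-r)+\varsigma_{\mathcal G}(h_S^*)+3\Delta\le2r+\varsigma_{\mathcal G}(h_S^*)+C\varepsilon_S^{2/3}.$$

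*Proof.* Write $u=u_{\mathcal G}$ and $v=|u(x)-y|$. The derivative of $\hat R_S(u,u)$ in the direction $h_S^*-u$ is nonpositive. Together with Jensen's inequality, this gives

$$\hat R_S(u,h_S^*)\le\hat R_S(u,u)=2\hat{\mathbb E}_S[v(1-v)]\le2\hat R_S(u)\big(1-\hat R_S(u)\big).$$

By (4), $R_S(u,h_S^*)\le2r(1-r)+3\Delta$, and Lemma 2 gives the first inequality. For the second, use $\sup_{r\ge0}(C\sqrt{r\varepsilon_S}-r^2)=O(\varepsilon_S^{2/3})$ when $\varepsilon_S\le1$, and $\Delta\le C\sqrt{\varepsilon_S}$ otherwise. ∎

The choice $\mathcal G=\hat{\mathcal H}$ thus improves (2) without target data. The main theorem combines this with Corollary 4. Define

$$\rho=\inf_{g\in\mathcal H\cup\{g_0\}}\ \sup_{h\in\mathcal H_\Delta}R_T(g,h).$$

**Theorem 6.** Suppose $\varepsilon\le1$. With probability at least $1-\delta$, the output $\hat g$ of Algorithm 2 satisfies

$$R_T(\hat g)-R_T(h_T^*)\le R_T(h_S^*,h_T^*)+\min\{B_1,B_2,B_3\},$$

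where

$$\begin{aligned}
B_1&=2r+\varsigma_{\mathcal H_\Delta}(h_S^*)+C\min\{\varepsilon^{2/3},\ \sqrt{r\varepsilon}+\varepsilon\},\\
B_2&=2r+3\,\mathrm{disc}_{\mathcal H_\Delta}+C\eta_S,\\
B_3&=\rho+C\sqrt\eta.
\end{aligned}$$

The proof is given in Appendix C. The terms $B_1$ and $B_2$ carry the new rates, and $B_3$ retains earlier guarantees (Section 7.1).

Like (1), Theorem 6 compares with $h_S^*$. When unlabeled data are plentiful, a fast source rate also holds with the smaller leading term $\lambda+r$.

**Theorem 7.** Suppose $\varepsilon\le1$, and let $g_0$ be independent of the samples. There is a learner whose output satisfies, with probability at least $1-\delta$,

$$R_T(\hat g)\le\lambda+\min\Big\{r+3\,\mathrm{disc}_{\mathcal H}+C(\varepsilon_S+\sqrt{\eta_T}),\ \ \mathrm{SMAE}(g_0)+C\sqrt\eta\Big\}.$$

The proof is given in Appendix D.

## 7 Comparison with Existing Bounds

### 7.1 Convergence Rates

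Table 1 lists worst-case remainders for $R_T(\hat g,h_S^*)$ at constant confidence. Here $n=n_S$, $\varsigma=\varsigma_{\mathcal H}(h_S^*)$, and $\kappa=\kappa_{\mathcal H}$.

| Analysis | Leading terms | Remainder | Labels sufficient for remainder $t$ |
|---|---|---|---|
| Kuroki et al. (2019), for ERM | $2r+\text{S-disc}$ | $\sqrt{d/n}$ | $d/t^2$ |
| Localized, as in Zhang et al. (2020) | $2r+$ localized discrepancy | $\tilde O(\sqrt{d/n})$ | $\tilde O(d/t^2)$ |
| Proposition 5 | $2r+\varsigma$ | $(d\log(n/d)/n)^{2/3}$ | $d\log(1/t)/t^{3/2}$ |
| Corollary 4 | $2r+2\varsigma+\kappa$ | $d/n$ | $d/t$ |

*Table 1: Guarantees without noise conditions, up to constant factors in the last two columns.*

Taking $g=h_S^*$ or $g=g_0$ in the definition of $\rho$ shows that $\rho$ is at most each of

$$\sup_{h\in\mathcal H_\Delta}R_S(h,h_S^*)+\text{S-disc},\qquad r+\Delta+R_S(g_0)+\varsigma_{\mathcal H_\Delta}(g_0),\qquad r+\Delta+\mathrm{SMAE}(g_0).$$

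Up to $O(\sqrt\eta)$, the term $B_3$ therefore recovers what (1) guarantees uniformly over near-minimizers of the source risk. It also recovers the localized disparity and multiaccuracy bounds with comparator $h_S^*$. The discrepancies in our bounds are population quantities, and we do not claim that they can be estimated at the new rates.

Randomized outputs are necessary for these rates. Let $\mathcal H$ consist of the two constants, so that all discrepancies vanish. Let the source labels have mean $\frac12\pm t$ with $t=c/\sqrt n$, and let the target be a single point labeled by $h_S^*$. For one of the two signs, any deterministic output is wrong with probability at least $1/4$. Its target risk is then $1=2r+2t$.

### 7.2 Optimality

**Theorem 8.** Let $n=n_S$ and $\beta\in(0,1)$. In each case below there is a finite class $\mathcal H$ with the following property. For every learner, even a randomized and improper one that knows $P_T$, there are domains with a unique $h_S^*$ and $R_T(h_S^*)=0$ on which the stated lower bound holds with probability at least $1/2$. The positive constants $c_\beta,C_\beta$ depend only on $\beta$.

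**(a)** The class does not depend on $n$, and $R_T(\hat g)\ge(2-\beta)r+\mathrm{disc}_{\mathcal H}/\beta+c_\beta$.

**(b)** The class does not depend on $n$, and $R_T(\hat g)\ge(1-\beta)\,\mathrm{disc}_{\mathcal H}+(r+\kappa)/\beta+c_\beta$.

**(c)** Let $C\log n\le d\le n/C$. The VC dimension is at most $d$, $\varsigma=0$, and

$$R_T(\hat g)\ge2r+c\,\big(d\log(n/d)/n\big)^{2/3}.$$

**(d)** Let $C_\beta\log n\le d\le n/C_\beta$ and $\tau\in[0,1]$. The VC dimension is at most $d$ and, for some $\omega\ge c_\beta(d/n)^{2/3}$,

$$\text{S-disc}=\tau\omega,\qquad\kappa\le(1-\tau+\beta)\omega,\qquad\mathrm{disc}_{\mathcal H}\le(\max\{\tau,1-\tau\}+\beta)\omega,$$

$$R_T(\hat g)\ge2r+(1+\tau-\beta)\omega.$$

The proof is given in Appendix E.

By (a) and (b), the coefficient of $r$ must be at least $2$ and that of the discrepancy at least $1$. By (c), the rate in Proposition 5 is optimal, including its logarithm.

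Taking $\tau=1$, $0$, and $1/2$ in (d) treats, respectively, the coefficient $2$ of $\varsigma$ and the coefficient $1$ of $\kappa$ in Corollary 4, and the coefficient $3$ in $B_2$. With the term $2r$ fixed, lowering any of them forces a remainder of order at least $(d/n)^{2/3}$.

Finally, $d/n$ is necessary already for identical realizable domains (Ehrenfeucht et al. 1989). That bound applies to randomized classifiers, because thresholding at $1/2$ at most doubles the risk.

In particular, for $\log n\lesssim d\lesssim n$, the best remainder in a bound with leading terms $2r+b\cdot\mathrm{disc}_{\mathcal H}$ is

$$\Theta(1)\ \text{ for }b<1,\qquad\tilde\Theta\big((d/n)^{2/3}\big)\ \text{ for }1\le b<3,\qquad\Theta(d/n)\ \text{ for }b\ge3.$$

### 7.3 Computational Complexity

Our results are statistical. Algorithm 1 averages over exponentially many subsamples, and Algorithm 2 optimizes over pairs of hypotheses. We make no claim of polynomial running time.

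## 8 Conclusion

We showed that the square-root remainder in discrepancy-based domain adaptation bounds can be avoided without noise conditions. We also identified the discrepancy coefficients at which the optimal rate changes from about $n^{-2/3}$ to $n^{-1}$. Three questions remain open: efficient implementation, the optimal rates for $d\ll\log n$, and whether the factor $\log^{2/3}(n/d)$ is needed for two-sided discrepancies.

## Appendix A: Deviation Bounds

Define the joint error $J(g,g')=\mathbb E_S[\,|g(x)-y|\,|g'(x)-y|\,]$. We use two standard results.

**Lemma 9.**

**(a)** With probability at least $1-\delta/4$, the following holds for all $h,h'\in\mathcal H$. If $Q$ is any of $R_S(h)$, $R_S(h,h')$, $J(h,h')$, $R_T(h,h')$, and $D$ is its domain, then

$$|Q-\hat Q|\le C\psi_D(\min\{Q,\hat Q\}).$$

This remains true if only half of the source sample is used.

**(b)** Let $\mathcal F$ be a class of indicators of VC dimension at most $d$, and let $w$ be a fixed $[0,1]$-valued function. Let $P_B$ be the empirical measure of $k$ independent draws from $P$. For every $x>0$, with probability at least $1-e^{-x}$,

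$$\sup_{f\in\mathcal F}|(P-P_B)(wf)|\le C\Big(\sqrt{Pw^2\,(d+x)/k}+x/k\Big).$$

Part (a) combines the additive and relative VC inequalities (Boucheron, Bousquet, and Lugosi 2005, Sections 3 and 5.1). All classes involved have VC dimension $O(d)$.

For (b), apply the VC covering bound to measures reweighted by $w^2$. The maximal inequality with envelope $w$ then bounds the expected supremum by $C\sqrt{Pw^2\,d/k}$ (van der Vaart and Wellner 1996, Theorems 2.6.4 and 2.14.1). Bousquet's (2002) inequality, with variance at most $Pw^2$, gives the tail.

We now verify (4). Applying (a) to $h_S^*$ and to an ERM shows that $r+\varepsilon_S$ and $\hat r+\varepsilon_S$ are within constant factors of each other. Hence so are $\psi_S(r)$ and $\psi_S(\hat r)$, and both $\hat r$ and $\hat R_S(h_S^*)$ are within $C\psi_S(r)$ of $r$. Thus $h_S^*\in\hat{\mathcal H}$ for a sufficiently large $K_0$. For $h,h'\in\hat{\mathcal H}$, we have $|\hat R_S(h)-r|\le C\psi_S(r)$, and both $\hat R_S(h)$ and $\hat R_S(h,h')$ are at most $C(r+\varepsilon_S)$. A second application of (a) gives $\hat{\mathcal H}\subseteq\mathcal H_\Delta$ and (4).

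## Appendix B: Proof of Theorem 3

Write $n=n_S$ and $z_i=(x_i,y_i)$. Let $P$ be the source distribution and $P_I$ the empirical measure of $(z_i)_{i\in I}$. The error indicators $e_h(z)=|h(x)-y|$ form a class of VC dimension at most $d$. Let $\mathcal V$ be their convex hull.

The function $v_I=|u_I-y|$ minimizes $P_Iv^2$ over $\mathcal V$, and $\hat v=|\hat u-y|$ is the corresponding average of the $v_I$. Since $(\hat u-h)^2=(\hat v-e_h)^2$,

$$\mathbb E_S(\hat u-h)^2=R_S(h)+P\hat v^2-2P(\hat ve_h).\tag{5}$$

Put $a_I=P_Iv_I^2$. Let $A_t$ be the average of $a_I$ over $|I|=t$, and let $A=\frac1m\sum_{t=m}^{2m-1}A_t$. We compare both random terms in (5) with $A$, using three deterministic facts.

- **(F1)** $P_I(v_Ie_h)\ge a_I$. This is first-order optimality.
- **(F2)** $v_I(z_i)\le v_{I\setminus i}(z_i)$ for $i\in I$. Indeed, optimality on $I\setminus i$ and on $I$ gives
$$(|I|-1)a_{I\setminus i}+v_I(z_i)^2\le|I|a_I\le(|I|-1)a_{I\setminus i}+v_{I\setminus i}(z_i)^2.$$
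- **(F3)** $A_{t+1}\ge A_t$. Indeed, $a_I$ is the average over $i\in I$ of $P_{I\setminus i}v_I^2$, and $P_{I\setminus i}v_I^2\ge a_{I\setminus i}$.

Fix $\alpha\in(0,1/8]$ and $p=\log(e/\delta)$, and put $b_k=(d+p)/(\alpha k)$. Write $X\preceq b$ if $\|\max\{X,0\}\|_{L^p}\le b$. By Minkowski's inequality, such relations can be added and averaged without any independence. They are unaffected by permuting the sample. Moreover, if $\Pr(X>b(d+x))\le2e^{-x}$ for all $x>0$, then $X\preceq2b(d+p)$.

### Step 1: Upper bound on the second moment

We prove

$$P\hat v^2-(1+4\alpha)A\preceq Cb_n.\tag{6}$$

Let $B$ be a set of $k$ indices, and let $w$ be a $[0,1]$-valued function independent of $(z_i)_{i\in B}$. For every $v\in\mathcal V$,

$$P(wv)\le\tfrac12P_Bv^2+\tfrac12Pw^2+\tfrac12(P_B-P)w^2+\sup_{h'\in\mathcal H}(P-P_B)(we_{h'}).$$

Apply Bernstein's inequality and Lemma 9(b) conditionally on $w$. With probability at least $1-2e^{-x}$, the last two terms total at most $\alpha Pw^2+C(d+x)/(\alpha k)$. Therefore

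$$\sup_{v\in\mathcal V}\Big\{P(wv)-\tfrac12P_Bv^2\Big\}-\big(\tfrac12+\alpha\big)Pw^2\preceq Cb_k.\tag{7}$$

Next let $B\subseteq I$, and condition on the multiset $\{z_i\}_{i\in I}$. Then $v_I$ is fixed, and the examples in $B$ are drawn from this multiset without replacement. Their exponential moments are at most those for sampling with replacement (Hoeffding 1963, Theorem 4). The conditional expectation of $\exp(\alpha kP_Bv_I^2)$ is thus at most $\exp((e^\alpha-1)ka_I)\le\exp(\alpha(1+\alpha)ka_I)$. Hence

$$P_Bv_I^2-(1+\alpha)a_I\preceq Cb_k.\tag{8}$$

Fix $t\in\{m,\dots,2m-1\}$. Starting from $t_0=t$, set $k_j=\lceil t_{j-1}/8\rceil$ and $t_j=t_{j-1}-k_j$, until $t_L=0$. Since $t_j+7\ge\frac78(t_{j-1}+7)$ and $15k_j\ge t_{j-1}+7$,

$$\sum_{j=1}^Lk_j=t,\qquad k_j\ge\frac t{15}\Big(\frac78\Big)^j,\qquad\Big(\frac78\Big)^L\le\frac7t.$$

As $2t\le n$, we can choose pairwise disjoint index sets $B_j^0,B_j^1$ of size $k_j$, for $j=1,\dots,L$. For $\sigma\in\{0,1\}^L$, put $I(\sigma)=\bigcup_jB_j^{\sigma_j}$. Let $w_j^\sigma$ be the average of $v_{I(\sigma')}$ over those $\sigma'$ that agree with $\sigma$ in the first $j$ coordinates. Let $\tilde w_j^\sigma$ be the same function with $\sigma_j$ flipped. Writing $\mathbb E_\sigma$ for the uniform average, set

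$$N_j=\mathbb E_\sigma P(w_j^\sigma)^2,\qquad\bar a=\mathbb E_\sigma a_{I(\sigma)}.$$

Because $w_{j-1}^\sigma=(w_j^\sigma+\tilde w_j^\sigma)/2$,

$$N_{j-1}=\tfrac12N_j+\tfrac12\mathbb E_\sigma P(\tilde w_j^\sigma w_j^\sigma).$$

The function $\tilde w_j^\sigma$ uses no example from $B_j^{\sigma_j}$. So (7) applies to this block with $w=\tilde w_j^\sigma$ and $v=w_j^\sigma$. By convexity,

$$\mathbb E_\sigma P_{B_j^{\sigma_j}}(w_j^\sigma)^2\le\mathbb E_\sigma P_{B_j^{\sigma_j}}v_{I(\sigma)}^2,$$

and (8) applies to each term on the right. With $\nu=\frac34+\frac\alpha2\le\frac{13}{16}$, we obtain

$$N_{j-1}-\nu N_j-\tfrac{1+\alpha}4\,\bar a\preceq Cb_{k_j}.$$

Multiply by $\nu^{j-1}$ and sum over $j$. The right-hand sides total at most $Cb_t\sum_j(13/14)^j\le Cb_n$. Also $\nu^LN_L\le7/t$, and

$$\frac{1+\alpha}{4(1-\nu)}=\frac{1+\alpha}{1-2\alpha}\le1+4\alpha.$$

It follows that $P(\mathbb E_\sigma v_{I(\sigma)})^2-(1+4\alpha)\bar a\preceq Cb_n$. Average this relation over all permutations of the sample and over $t$. The function $\mathbb E_\sigma v_{I(\sigma)}$ averages to $\hat v$, and $\bar a$ averages to $A$. Convexity of $v\mapsto Pv^2$ gives (6).

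### Step 2: Lower bound on the cross term

We prove

$$(1-2\alpha)A-P(\hat ve_h)\preceq Cb_n.\tag{9}$$

For $t=m,\dots,2m-1$, define

$$X_t=v_{[t]}(z_{t+1})e_h(z_{t+1}),\qquad Y_t=v_{[t+1]}(z_{t+1})e_h(z_{t+1}).$$

By (F2), $0\le Y_t\le X_t\le1$. We have $\mathbb E[X_t\mid z_1,\dots,z_t]=P(v_{[t]}e_h)$.

Let $\mathcal F_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_n$. These $\sigma$-fields decrease with $t$, and $Y_t$ is $\mathcal F_t$-measurable. Exchangeability and (F1) give

$$\mathbb E[Y_t\mid\mathcal F_{t+1}]=P_{[t+1]}(v_{[t+1]}e_h)\ge a_{[t+1]}.$$

Every random variable $\xi\in[0,1]$ satisfies

$$\mathbb Ee^{\alpha\xi}\le e^{\alpha(1+\alpha)\mathbb E\xi},\qquad\mathbb Ee^{-\alpha\xi}\le e^{-\alpha(1-\alpha)\mathbb E\xi}.$$

Iterate the first inequality forward in $t$ and the second backward in $t$. By Markov's inequality, each of

$$\sum_tX_t-(1+\alpha)\sum_tP(v_{[t]}e_h),\qquad(1-\alpha)\sum_ta_{[t+1]}-\sum_tY_t$$

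exceeds $x/\alpha$ with probability at most $e^{-x}$. Add the two, use $Y_t\le X_t$, and divide by $(1+\alpha)m$. Since $(1-\alpha)/(1+\alpha)\ge1-2\alpha$,

$$\frac{1-2\alpha}m\sum_ta_{[t+1]}-\frac1m\sum_tP(v_{[t]}e_h)\preceq Cb_n.$$

Averaging over permutations and using (F3) gives (9).

### Step 3: Conclusion

Let $W_I=\sup_{h'}|(P-P_I)e_{h'}|$. Then $\sqrt{a_I}\ge P_Iv_I\ge r-W_I$, so $(1-\alpha)r^2-a_I\le W_I^2/\alpha$. Lemma 9(b) with $w=1$, together with $W_I\le1$, gives $W_I^2\preceq C(d+p)/|I|$. Hence

$$(1-\alpha)r^2-A\preceq Cb_n.\tag{10}$$

Add (6), twice (9), and $(1-8\alpha)$ times (10). The terms in $A$ cancel, and we get

$$P\hat v^2-2P(\hat ve_h)+(1-9\alpha)r^2\preceq Cb_n.$$

By Markov's inequality and (5), with probability at least $1-e^{-p}\ge1-\delta$,

$$\mathbb E_S(\hat u-h)^2\le R_S(h)-r^2+9\alpha r^2+C\eta_S/\alpha.$$

Choose $\alpha=\min\{1/8,\sqrt{\eta_S}/r\}$, with $\alpha=1/8$ if $r=0$. ∎

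## Appendix C: Proof of Theorem 6

We work on the intersection of three events:

- the event of Lemma 9(a);
- the event $\sup_h|\hat R_T(g_0,h)-R_T(g_0,h)|\le C\sqrt{\eta_T}$, which has probability at least $1-\delta/4$ by Lemma 9(b) applied to the three terms of $g_0+h-2g_0h$;
- the event of Corollary 4 for the class $\hat{\mathcal H}$ and $h=h_S^*$, applied at confidence $1-\delta/2$ conditionally on the first half of the source sample.

The intersection has probability at least $1-\delta$.

In this proof, $\varsigma=\varsigma_{\hat{\mathcal H}}(h_S^*)$, $\mathrm{disc}=\mathrm{disc}_{\hat{\mathcal H}}$, and $\rho$ is defined with $\hat{\mathcal H}$ in place of $\mathcal H_\Delta$. These replacements can only decrease the three quantities. By (3), it suffices to bound $E=R_T(\hat g,h_S^*)$ by each $B_i$. Since $0\le\varsigma\le\mathrm{disc}$, the inequality $E\le2r+\varsigma$ implies $E\le\min\{B_1,B_2\}$.

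Choose $K_1$ so that $\Delta$, $|\hat r-r|$, $|\hat\varsigma(h)-\varsigma_{\hat{\mathcal H}}(h)|$, and $|\hat R_T(g,h)-R_T(g,h)|$ are all at most $s$, for $h\in\mathcal H$ and $g\in\mathcal H\cup\{g_0\}$. Then also $|\hat\rho-\rho|\le s$.

Put $\zeta=\sqrt{\hat r\varepsilon}+\varepsilon$. It is within constant factors of $\sqrt{r\varepsilon}+\varepsilon$, and $\Delta\le C_1\zeta$ for a universal $C_1$. Let $\mu=\min\{\mathrm{disc},\widehat{\mathrm{disc}}\}$. For a pair in $\hat{\mathcal H}$, the true and empirical source disagreements are at most $C(\hat r+\varepsilon)$. The smaller of its true and empirical target disagreements is therefore at most $C(\hat r+\varepsilon)+\mu$. Lemma 9(a) and $C\sqrt{\mu\varepsilon}\le\mu+C^2\varepsilon/4$ now give

$$|\mathrm{disc}-\widehat{\mathrm{disc}}|\le\mu+C_2\zeta\tag{11}$$

for a universal $C_2$. Choose $K_2$ so large that $\hat r>K_2\varepsilon^{1/3}$ implies $2\Delta\le r^2$. Set $K_3=2C_1+C_2$.

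**The algorithm returns in step 2.** We have $E\le\hat\rho+s\le\rho+2s$, which gives $B_3$. The test and the minimality of $h_0$ also give

$$E\le2\hat r+\hat\varsigma(h_S^*)-3s\le2r+\varsigma.$$

In the remaining cases the test in step 2 fails, so

$$2r+\hat\varsigma(h_0)\le\rho+7s.\tag{12}$$

**The algorithm returns in step 3.** Corollary 4 gives $E\le2r+3\,\mathrm{disc}+C\eta_S$, which is $B_2$. The test and (11) give $\mathrm{disc}\le C\zeta$ and $\zeta\le C\varepsilon^{2/3}$. Hence $E\le2r+C\zeta$, which gives $B_1$.

Since $x\log(e/x)\le Cx^{3/4}$ on $(0,1]$, we have $\varepsilon^{2/3}\le C\sqrt\eta$. Then (12) and $\hat\varsigma(h_0)\ge0$ give $B_3$.

**The algorithm returns in step 4.** Every $h\in\mathcal G$ satisfies

$$R_T(h,h_S^*)\le2r+\Delta+\varsigma_{\hat{\mathcal H}}(h)\le2r+\hat\varsigma(h)+2s.$$

The output puts weight $1/2$ on $h_0$ and the rest on $\mathcal G$. Therefore

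$$E\le2r+\hat\varsigma(h_0)+5s.\tag{13}$$

With (12), this gives $B_3$.

If $h_S^*\notin\mathcal G$, then $\varsigma\ge\hat\varsigma(h_S^*)-s>\hat\varsigma(h_0)+5s$. So (13) gives $E\le2r+\varsigma$.

If $h_S^*\in\mathcal G$, average Proposition 5 with $R_T(h_0,h_S^*)\le2r+\Delta+\varsigma$. This yields

$$E\le2r+\varsigma+2\Delta-r^2.$$

Since $2\Delta-r^2\le C\min\{\varepsilon^{2/3},\zeta\}$, we obtain $B_1$.

For $B_2$, recall that the test in step 3 failed. If $\hat r>K_2\varepsilon^{1/3}$, then $2\Delta-r^2\le0$. Otherwise $\widehat{\mathrm{disc}}>K_3\zeta$, and (11) gives $2\,\mathrm{disc}\ge(K_3-C_2)\zeta\ge2\Delta$. In both cases $E\le2r+3\,\mathrm{disc}$. ∎

## Appendix D: Proof of Theorem 7

Choose $u,w\in\operatorname{conv}\mathcal H$ such that

$$u\text{ minimizes }\hat R_T(\cdot,w)+\tfrac43\hat J(\cdot,w),\qquad w\text{ minimizes }\hat J(u,\cdot).$$

Such a pair is a mixed Nash equilibrium of a finite two-player game, whose pure strategies are the restrictions of $\mathcal H$ to the samples. It therefore exists.

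We have $R_S(g,g')=R_S(g)+R_S(g')-2J(g,g')$ for all $g,g'$. Consequently, for every $h\in\mathcal H$,

$$R_S(u,h)-R_S(h)-r=R_S(u,w)-R_S(h_S^*,w)+2J(u,w)-2J(h_S^*,w)-2J(u,h).$$

On the event of Lemma 9(a), every pair of hypotheses satisfies

$$|J-\hat J|\le\tfrac13\hat J+C\varepsilon_S,\qquad|R_S-\hat R_T|\le\mathrm{disc}_{\mathcal H}+C\sqrt{\eta_T}.$$

These inequalities extend to mixtures by averaging. The right-hand side of the identity is thus at most

$$\begin{aligned}
&\Big[\hat R_T(u,w)+\tfrac43\hat J(u,w)-\hat R_T(h_S^*,w)-\tfrac43\hat J(h_S^*,w)\Big]+\tfrac43\Big[\hat J(u,w)-\hat J(u,h)\Big]\\
&\qquad+2\,\mathrm{disc}_{\mathcal H}+C(\varepsilon_S+\sqrt{\eta_T}).
\end{aligned}$$

Both brackets are nonpositive at an equilibrium. Since $R_T(u)\le R_T(h)+R_S(u,h)+\mathrm{disc}_{\mathcal H}$, taking the infimum over $h$ gives

$$R_T(u)\le\lambda+r+3\,\mathrm{disc}_{\mathcal H}+C(\varepsilon_S+\sqrt{\eta_T}).\tag{14}$$

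Let $F=\mathrm{SMAE}(g_0)-r-3\,\mathrm{disc}_{\mathcal H}$. On the first two events of Appendix C, its empirical version satisfies $|\hat F-F|\le s'$ with $s'=C\sqrt\eta$. Return $g_0$ if $\hat F\le-s'$, and return $u$ otherwise.

In the first case $F\le0$, and $R_T(g_0)\le\lambda+\mathrm{SMAE}(g_0)$ gives both bounds. In the second case $F\ge-2s'$, and (14) gives both bounds because $\varepsilon_S\le C\sqrt\eta$. ∎

## Appendix E: Proof of Theorem 8

### Construction

Let $q\ge8$ and $M$ be powers of two, and let $k\ge6$, with $8q^2\le M\le q^k$. Put $p=1/q$ and $\ell=\log_2M$. Fix $\gamma\in(0,1]$ and $\mu\in(0,1/2]$. Choose a map $j:\mathbb F_q^k\to\mathbb F_2^\ell$ whose fibers all have size $q^k/M$.

The input space is the disjoint union of $\mathbb F_q\times\mathbb F_q^k$, $\mathbb F_2^\ell$, and a point $\bot$. For $\theta\in\mathbb F_q^k$, define

$$h_\theta(x_0,x)=\mathbf 1[x_0=\theta\cdot x],\qquad h_\theta(z)=j(\theta)\cdot z\bmod2,\qquad h_\theta(\bot)=0.$$

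On the first part these are indicators of linear subspaces, so a shattered subset of that part is linearly independent. The VC dimension is therefore at most $\min\{k+1+\ell,\ k\log_2q\}$.

Let $U$ be uniform on $\mathbb F_q\times\mathbb F_q^k$. Under $U$, the $h_\theta$ are pairwise independent with mean $p$. In instance $\theta$, all source labels are $0$, and $P_S$ has density

$$f_\theta=1-\gamma\,\frac{h_\theta-p}{1-p}\in[0,2]$$

with respect to $U$. The target marginal spreads mass $2\mu$ uniformly on $\mathbb F_2^\ell$ and puts the rest on $\bot$. It does not depend on $\theta$. Target labels are given by $h_\theta$.

For distinct $\theta,\theta',\theta''$, pairwise independence and $f_\theta\le2$ give

$$R_S(h_\theta)=r=p(1-\gamma),\qquad R_S(h_{\theta'})=p,$$

$$R_S(h_\theta,h_{\theta'})=\mu_0:=p+r-2pr,\qquad2p-4p^2\le R_S(h_{\theta'},h_{\theta''})\le2p.$$

Thus $h_\theta$ is the unique source minimizer. The target disagreement of two hypotheses is $\mu$ if their images under $j$ differ, and $0$ otherwise.

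### The testing bound

**Lemma 10.** If $4n\gamma^2p\le k\log q$, then for every learner there is a $\theta$ such that $R_T(\hat g)\ge(1-p)\mu$ with probability at least $1/2$.

*Proof.* For $i\in\mathbb F_2^\ell$, let $c_i=\mathbb E_z[(1-2\hat g(z))(-1)^{i\cdot z}]$, where $z$ is uniform. In instance $\theta$ we have $R_T(\hat g)\ge\mu(1-c_{j(\theta)})$. Parseval's identity gives $\sum_ic_i^2\le1$, so at most $q^2$ indices satisfy $c_i\ge p$.

Let $L_\theta$ be the likelihood ratio of the source sample with respect to $U^n$. Under $U^n$, we have $\mathbb E L_\theta L_{\theta'}=1$ for $\theta\ne\theta'$, and

$$\mathbb EL_\theta^2=\Big(1+\frac{\gamma^2p}{1-p}\Big)^n\le e^{2n\gamma^2p}\le q^{k/2}.$$

The average $\bar L_i$ of $L_\theta$ over the fiber of $i$ therefore satisfies $\mathbb E\bar L_i^2\le1+Mq^{-k/2}$. For uniformly random $\theta$, the Cauchy–Schwarz inequality gives

$$\Pr(c_{j(\theta)}\ge p)=\frac1M\sum_i\mathbb E\big[\bar L_i\mathbf 1\{c_i\ge p\}\big]\le\sqrt{\big(1+Mq^{-k/2}\big)\frac{q^2}M}\le\sqrt{\frac18+\frac18}=\frac12.$$

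The expectations include the target sample and the learner's randomness, whose laws do not depend on $\theta$. ∎

### Parts (a) and (b)

Take $k=6$ and $M=q^6$, with $q$ sufficiently large in terms of $\beta$. Given $n$, take $\gamma$ small enough for Lemma 10.

For (a), set $\mu=2p(1-p)$. As $\gamma\to0$, we have $r\to p$ and $\mathrm{disc}_{\mathcal H}\to0$. Meanwhile $(1-p)\mu-(2-\beta)p\ge p(\beta-4p)>0$. A sufficiently small $\gamma$ proves the claim.

For (b), set $\mu=1/2$. Then $\kappa=0$, $\mathrm{disc}_{\mathcal H}\le1/2$, and $r\le p$. The margin $(1-p)/2-(1-\beta)/2-p/\beta$ is positive for large $q$.

### Parts (c) and (d)

Put $K=4/\beta$, $\gamma=Kp$, $\omega=Kp^2$, and $\mu=\mu_0+\tau\omega$. Then $r=p-\omega$, $\mu_0=2r+\omega-2pr$, and $\mu\le2p$. Hence

$$(1-p)\mu\ge2r+(1+\tau)\omega-4p^2=2r+(1+\tau-\beta)\omega.\tag{15}$$

The condition of Lemma 10 becomes $4K^2n\le q^3k\log q$.

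For (d), let $q$ be the smallest power of two with $q^3\ge16K^2n/d$. Take $k=\lfloor d/\log_2q\rfloor$ and $M=q^k$. The assumed range of $d$ ensures $q\ge\max\{8,K\}$ and $k\ge6$. The VC dimension is at most $d$. Since $k\log q\ge d/4$, Lemma 10 applies. Also $\omega\ge c_\beta(d/n)^{2/3}$.

Here $j$ is injective, so S-disc equals $\mu-\mu_0=\tau\omega$. Moreover,

$$\kappa\le2p-\mu\le(1-\tau)\omega+2p^2,$$

and $\Gamma(h_{\theta'},h_{\theta''})\le4p^2=\beta\omega$ for $\theta',\theta''\ne\theta$. These inequalities give the stated bounds on $\kappa$ and $\mathrm{disc}_{\mathcal H}$, and (15) proves (d).

For (c), take $\beta=1/2$, $\tau=0$, and $k=\lfloor d/2\rfloor-1$. Let $q$ be the smallest power of two with $q^3\log q\ge256n/k$, and set $M=8q^2$. The assumed range of $d$ ensures $q\ge8=K$, $k\ge6$, and $k+1+\ell\le d$. Lemma 10 applies, and $p\ge c\,(d\log(n/d)/n)^{1/3}$.

Every target disagreement is $0$ or $\mu_0$, so $\varsigma=0$. Finally, (15) gives $R_T(\hat g)\ge2r+4p^2$ with probability at least $1/2$, which proves (c). ∎
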